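# Second-order error bounds for proximal operators computed from approximate eigenvalue decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error made when the proximal operator of a convex spectral function is computed in a basis that only approximately diagonalizes its argument. Fawzi and Goulbourne bounded this error by $\epsilon$ in distance and by $\epsilon^2/2$ in objective value, where $\epsilon$ is the Frobenius norm of the neglected off-diagonal part.

We improve both bounds, under the same hypotheses and with the same single call to the vector proximal operator. For their approximation, we enclose the objective error between two computable weighted sums. The upper one never exceeds $\epsilon^2/2$, and the two differ only at third order. We then give explicit corrections with errors at most $\min\{\epsilon/2,\,3\sqrt2\,\epsilon^2/\gamma\}$ in distance and $\min\{\epsilon^2/2,\,9\epsilon^4/\gamma^2\}$ in objective value. Here $\gamma$ is the smallest distance between distinct eigenvalues, and it need not be known. These rates follow from dimension-free certificates that require no spectral gap and no smoothness. The certificates are optimal up to absolute constants among methods using that single call. All the upper bounds extend to singular values.

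## 1 Introduction

Semidefinite programming, covariance selection and low-rank recovery all lead to convex problems

$$\min_X\ F(X)+G(X)$$

in which $F(X)=f(\lambda(X))$ depends only on the eigenvalues, or singular values, of a matrix. Splitting methods for these problems evaluate $\mathrm{prox}_F$ at every step, and the required decomposition often dominates the running time.

Fawzi and Goulbourne [FG21] proposed to compute it with a warm-started Jacobi method that is stopped early. This gives an orthogonal $\hat U$ with $\hat U^TY\hat U=\mathrm{diag}(\hat y)+E$, where $E$ has zero diagonal. They discard $E$ and apply $\mathrm{prox}_f$ to $\hat y$. Their main theorem bounds the resulting errors by $\epsilon=\|E\|_F$ and $\epsilon^2/2$. Both bounds are attained for $F=0$. An improvement must therefore use more of the available data, or change the approximation.

**Contributions** We do both, using only $\hat U$, $\hat y$, $E$ and the vector $\mathrm{prox}_f(\hat y)$.

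(i) We bound the objective error of the approximation in [FG21] from above and below. The upper bound is never worse than theirs. The proof rests on a weighted form of Schur's majorization inequality with a sharp constant.

(ii) We give two corrected approximations with computable error bounds. For every fixed $Y$, including those with multiple eigenvalues, the order of the error improves from $\epsilon$ to $\epsilon^2$ in distance, and from $\epsilon^2$ to $\epsilon^4$ in objective value.

(iii) We show that no method with the same access to $f$ can improve these last bounds by more than an absolute constant.

The paper is theoretical and assumes exact arithmetic.

**Related work** Gap-free bounds were obtained for projection onto the positive semidefinite cone in [GNR20], and used within ADMM in [RGN19]. To our knowledge, the bounds of [FG21] are the best available for general convex spectral functions.

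Divided-difference corrections go back to the Daleckii–Krein formula [Bha97, Chapter V]; see [LS01] for smooth spectral functions. For the semidefinite projection at a nonsingular matrix, the remainder is locally quadratic [SS02], and a finer local estimate is proved in [KJY26]. Those results exploit differentiability or the explicit form of the projection. Here $\mathrm{prox}_f$ may be nonseparable and nondifferentiable, and $E$ may have any size.

The rotation we use is a damped form of the classical first-order eigenvector correction, which also underlies the refinement method of [OA18]. That a commutator perturbation moves eigenvalues only at second order is studied in [HN26]; see in particular Theorem 6.1 there. Upper bounds on eigenvalue changes under block off-diagonal perturbations appear in [LL05, ZL26]. We need lower bounds on eigenvalue sums instead. Other strengthenings of Schur's inequalities are given in [BS22]. Our treatment of multiple eigenvalues uses an observation of Wilkinson [Wil68].

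**Organization** Section 2 collects background and states the theorem of [FG21]. Section 3 defines the corrections, Section 4 states the main results, and Section 5 shows that they are sharp. The results of Section 4 are proved in the supplementary material that follows the references.

## 2 Background

We write $\mathbf S^n$ for the real symmetric matrices, $\|\cdot\|_2$ for the operator norm, and $[A,B]=AB-BA$. The *spread* of $A\in\mathbf S^n$ is $\mathrm{spr}(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$. Convex functions are closed and proper, and may take the value $+\infty$.

For convex $f$, the point $\mathrm{prox}_f(y)$ attains the minimum in

$$\theta_f(y)=\min_x\ \{f(x)+\tfrac12\|x-y\|^2\}.$$

We use three standard facts [BC17].

- The map $2\,\mathrm{prox}_f-\mathrm{id}$ is nonexpansive.
- The function $\theta_f$ is convex, and its gradient $\mathrm{id}-\mathrm{prox}_f$ is 1-Lipschitz.
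- The conjugate $f^*$ satisfies $\mathrm{prox}_f+\mathrm{prox}_{f^*}=\mathrm{id}$ and $\theta_f+\theta_{f^*}=\frac12\|\cdot\|^2$.

**Spectral functions** Let $f$ be convex and permutation-invariant on $\mathbb R^n$, and let $F(X)=f(\lambda(X))$. Then $F$ is convex, and for orthogonal $U$ we have [PB14, Section 6.7]

$$\mathrm{prox}_F(U\,\mathrm{diag}(y)\,U^T)=U\,\mathrm{diag}(\mathrm{prox}_f(y))\,U^T.$$

Fix $Y\in\mathbf S^n$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put

$$X^*=\mathrm{prox}_F(Y),\qquad \Phi(X)=F(X)+\tfrac12\|X-Y\|_F^2,\qquad \Delta(X)=\Phi(X)-\Phi(X^*).$$

Strong convexity gives

$$\Delta(X)\ge\tfrac12\|X-X^*\|_F^2. \tag{1}$$

**Approximate decompositions** Let $\hat U$ be any orthogonal matrix, and write

$$\hat U^TY\hat U=\mathrm{diag}(\hat y)+E,\qquad E_{ii}=0,\qquad \epsilon=\|E\|_F. \tag{2}$$

We exclude the trivial case $E=0$. Set $\hat x=\mathrm{prox}_f(\hat y)$ and $\hat X=\hat U\,\mathrm{diag}(\hat x)\,\hat U^T$.

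**Theorem 1** ([FG21, Theorem 2]). *One has $\|\hat X-X^*\|_F\le\epsilon$ and $\Delta(\hat X)\le\epsilon^2/2$.*

We borrow an identity from its proof. Since $E$ has zero diagonal, $\Phi(\hat X)=\theta_f(\hat y)+\epsilon^2/2$. Also $\Phi(X^*)=\theta_f(\lambda)$. Hence

$$\Delta(\hat X)=\epsilon^2/2-\big(\theta_f(\lambda)-\theta_f(\hat y)\big). \tag{3}$$

**Functions of singular values** Let $m\le n$, and let $f$ be convex on $\mathbb R^m$ and invariant under signed permutations. Then $F(X)=f(\sigma(X))$ is convex on $\mathbb R^{m\times n}$, and its proximal operator acts on singular values through $\mathrm{prox}_f$. The function $F$ is also monotone under weak majorization [MO79]:

$$\sum_{i\le k}\sigma_i(B)\le\sum_{i\le k}\sigma_i(X)\ \text{ for all }k\le m\quad\Longrightarrow\quad F(B)\le F(X). \tag{4}$$

## 3 Correcting an approximate proximal point

### 3.1 The method

Define

$$g_{ij}=|\hat y_i-\hat y_j|,\qquad a_{ij}=|\hat x_i-\hat x_j|.$$

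We always have $a_{ij}\le g_{ij}$ (see Section B). Both corrections depend on a damping parameter $t>0$.

**Entrywise correction** Instead of discarding $E$, keep a fraction of each entry:

$$\tilde X_t=\hat U\big(\mathrm{diag}(\hat x)+C_t\big)\hat U^T,\qquad (C_t)_{ij}=\frac{a_{ij}+t/2}{g_{ij}+t}\,E_{ij}. \tag{5}$$

The fraction is close to the divided difference $a_{ij}/g_{ij}$ when $g_{ij}\gg t$. It is close to $1/2$ when $g_{ij}\ll t$.

**Rotated correction** The point $\tilde X_t$ may lie outside the domain of $F$. To control the objective value we rotate $\hat X$ instead. For skew-symmetric $K$, the Cayley transform $\mathrm{cay}(K)=(I-K/2)^{-1}(I+K/2)$ is orthogonal. Let $\chi_t(u)=\mathrm{sign}(u)/(|u|+t)$, with $\mathrm{sign}(0)=0$, and set

$$K_{ij}=\chi_t(\hat y_j-\hat y_i)E_{ij},\qquad W=\mathrm{cay}(K),\qquad \check X_t=\hat UW\,\mathrm{diag}(\hat x)\,W^T\hat U^T. \tag{6}$$

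This point has the same eigenvalues as $\hat X$.

Letting $t\to\infty$ defines $\tilde X_\infty=\hat X+\frac12\hat UE\hat U^T$ and $\check X_\infty=\hat X$.

### 3.2 Cost within proximal algorithms

Our bounds involve a number $s\ge\mathrm{spr}(E)$ and the weighted off-diagonal norm

$$\nu(t)=\Big(\sum_{i,j}\frac{E_{ij}^2}{(g_{ij}+t)^2}\Big)^{1/2}. \tag{7}$$

One admissible choice is $s=\min\{\sqrt2\,\epsilon,\ 2\max_i\sum_j|E_{ij}|\}$. With it, $s$, $\nu(t)$, $C_t$ and $K$ cost $O(n^2)$ operations. Compared with $\hat X$, forming $\tilde X_t$ takes one more matrix product. Forming $\check X_t$ takes one more product and a linear solve. Neither needs a further call to $\mathrm{prox}_f$.

## 4 Error bounds for approximate proximal evaluation

**Eigenvalue decompositions** The following is our main result.

**Theorem 2.** *Let $F$ be a convex spectral function, assume (2), and let $s\ge\mathrm{spr}(E)$. Then, for every $t>0$:*

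*(i) the entrywise correction satisfies*

$$\|\tilde X_t-X^*\|_F\le\tfrac12(t+3s)\,\nu(t);$$

*(ii) the uncorrected point satisfies*

$$\frac12\sum_{i,j}\frac{a_{ij}}{g_{ij}+s}E_{ij}^2\ \le\ \Delta(\hat X)\ \le\ \frac12\sum_{i,j}\frac{a_{ij}+s}{g_{ij}+s}E_{ij}^2;$$

*(iii) the rotated correction satisfies*

$$\Delta(\check X_t)\le\tfrac12(t+s)^2\,\nu(t)^2.$$

As $t\to\infty$, the bounds in (i) and (iii) tend to $\epsilon/2$ and $\epsilon^2/2$. Taking $t=s$ doubles their order in $\epsilon$.

**Corollary 1.** *Let $\gamma$ be the smallest distance between distinct eigenvalues of $Y$. Then $\nu(s)\le 3\epsilon/(2\gamma)$. Hence, if $t\in\{s,\infty\}$ is chosen in each case to give the smaller bound in Theorem 2,*

$$\|\tilde X_t-X^*\|_F\le\min\Big\{\frac\epsilon2,\ \frac{3s\epsilon}{\gamma}\Big\},\qquad \Delta(\check X_t)\le\min\Big\{\frac{\epsilon^2}2,\ \frac{9s^2\epsilon^2}{2\gamma^2}\Big\}.$$

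*Moreover, the two sides of Theorem 2(ii) differ by at most $3s\epsilon^2/(4\gamma)$.*

With $s\le\sqrt2\,\epsilon$, these are the rates stated in the abstract.

**Singular value decompositions** Let $Y\in\mathbb R^{m\times n}$ with $m\le n$. Suppose $\hat U^TY\hat V=\mathrm{diag}(\hat y)+E$, with $\hat U,\hat V$ orthogonal and $E_{ii}=0$. Put $\hat x=\mathrm{prox}_f(\hat y)$ and $\hat X=\hat U\,\mathrm{diag}(\hat x)\,\hat V^T$. By convention, $\hat y_j=\hat x_j=0$ for $j>m$.

Split $E=E^++E^-$, where $E^-_{ij}=(E_{ij}-E_{ji})/2$ for $j\le m$, and $E^-_{ij}=0$ otherwise. Define

$$g^\pm_{ij}=|\hat y_i\mp\hat y_j|,\qquad a^\pm_{ij}=|\hat x_i\mp\hat x_j|,\qquad (C_t)_{ij}=\sum_\pm\frac{a^\pm_{ij}+t/2}{g^\pm_{ij}+t}E^\pm_{ij}.$$

Let $P=[P_1\ P_2]$ be the $m\times n$ matrix with entries $\chi_t(\hat y_j-\hat y_i)E^+_{ij}$, where $P_1$ is square. Let $Q$ be the $m\times m$ matrix with entries $\chi_t(\hat y_i+\hat y_j)E^-_{ij}$. Finally, set

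$$K_L=P_1+Q,\qquad K_R=\begin{bmatrix}P_1-Q&P_2\\-P_2^T&0\end{bmatrix},$$

$$\tilde X_t=\hat X+\hat UC_t\hat V^T,\qquad \check X_t=\hat U\,\mathrm{cay}(K_L)\,\mathrm{diag}(\hat x)\,\mathrm{cay}(K_R)^T\hat V^T.$$

**Theorem 3.** *Let $F=f\circ\sigma$ be as in Section 2, and let $s\ge2\|E\|_2$. Then Theorem 2 holds, with every sum in (7) and in part (ii) taken over both families $(g^\pm,a^\pm,E^\pm)$. Corollary 1 also holds, with $\gamma$ the smallest distance between distinct numbers in the list $\pm\sigma_1(Y),\dots,\pm\sigma_m(Y)$, to which $0$ is added if $m<n$.*

We make a few comments on Theorem 2.

- Since $a_{ij}\le g_{ij}$, the upper bound in (ii) is at most $\epsilon^2/2$. It is strictly smaller whenever $a_{ij}<g_{ij}$ for some nonzero $E_{ij}$. By (1), this improves both parts of Theorem 1 for the same point $\hat X$.

- Part (i) also estimates the distance error of $\hat X$ from both sides:
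$$\big|\,\|\hat X-X^*\|_F-\|C_s\|_F\,\big|\le2s\,\nu(s).$$

- The limiting bound $\epsilon/2$ is just the nonexpansiveness of $2\,\mathrm{prox}_F-\mathrm{id}$. The content of (i) lies in finite $t$. There the relevant scale is the spread of $E$, which can be as small as a constant times $\epsilon/\sqrt n$.

- The gain persists for crowded spectra. Suppose $\hat y_i=i/n$ and $|E_{ij}|\le c\,\epsilon/n$. Since $\sum_{k\ge1}(k/n+s)^{-2}\le n/s$, we have $\nu(s)^2\le2c^2\epsilon^2/s$. Thus $\|\tilde X_s-X^*\|_F\le c\,\epsilon\sqrt{8s}$ for all $n$, even when $s$ is much larger than the spacing $1/n$.

**Implications** Under its usual hypotheses, ADMM converges if the distances to the exact proximal points are summable [EB92, Theorem 8]. With objective errors $\eta_k$, the proximal gradient method keeps its $O(1/k)$ rate if $\sum_k\sqrt{\eta_k}<\infty$. The accelerated method keeps its $O(1/k^2)$ rate if $\sum_k k\sqrt{\eta_k}<\infty$ [SRB11, Propositions 1 and 2].

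In [FG21] these conditions are met by running the eigenvalue method until $\epsilon\le\delta_k$, for a suitable sequence $(\delta_k)$. By Theorem 2 it suffices to stop when

$$\min\{\epsilon,\ 2s\,\nu(s)\}\le\delta_k,$$

and to return the appropriate $\tilde X_t$ or $\check X_t$. This test is never met later than the original one, and its validity needs no assumption on the spectrum.

If $\gamma$ stays bounded below along the iterations, the requirements on the off-diagonal norms $\epsilon_k$ weaken. The condition $\sum_k\epsilon_k<\infty$ becomes $\sum_k\epsilon_k^2<\infty$, and $\sum_kk\epsilon_k<\infty$ becomes $\sum_kk\epsilon_k^2<\infty$.

## 5 Examples showing sharpness

Throughout this section $\hat U=I$. For a nonincreasing vector $p$, let $f_p$ be the indicator function of the convex hull of the permutations of $p$. The rearrangement inequality shows that

$$\mathrm{prox}_{f_p}(y)=p\quad\text{whenever }y-p\text{ is nonincreasing}. \tag{8}$$

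### 5.1 The constant in the two-sided bound

**Proposition 1.** *For every $0<c<1$, each inequality in Theorem 2(ii) can fail when $s=c\cdot\mathrm{spr}(E)$.*

*Proof.* Let $u=(1,1)/\sqrt2$ and $v=(1,-1)/\sqrt2$. Take

$$\hat y=(4,4,0,0),\qquad E=\begin{bmatrix}J&\beta uv^T\\\beta vu^T&J\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Then $\mathrm{spr}(E)=2\sqrt{1+\beta^2}$ and $\lambda=(5+\eta,3,1,-1-\eta)$, where $\eta=\sqrt{9+\beta^2}-3\le\beta^2/6$.

Let $f=f_p$ with $p=(1,1,0,0)$. By (8), $\mathrm{prox}_f$ maps both $\hat y$ and $\lambda$ to $p$. Since $\|\lambda\|^2=\|\hat y\|^2+\epsilon^2$, identity (3) gives $\Delta(\hat X)=\langle p,\lambda-\hat y\rangle=\eta$. The claimed lower bound is $\beta^2/(4+2c\sqrt{1+\beta^2})$, which exceeds $\beta^2/6$ for small $\beta\ne0$.

Replacing $f$ by $f^*$ changes $a_{ij}$ to $g_{ij}-a_{ij}$. By (3), it changes $\Delta(\hat X)$ to $\epsilon^2/2-\Delta(\hat X)$. So the upper bound fails for $f^*$. $\square$

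### 5.2 Methods using one proximal call

Consider any method that knows $Y$ and may perform unlimited linear algebra, but sees $f$ only through $\mathrm{prox}_f(\hat y)$. The next result shows that it cannot beat Theorem 2(i) and (iii), at $t=s$, by more than factors $8$ and $64$. The gaps carrying the nonzero entries of $E$ can be prescribed arbitrarily.

**Proposition 2.** *Let $e>0$ and $g_1,\dots,g_r\ge0$. Let $Y$ be block diagonal with blocks*

$$\begin{bmatrix}c_l+g_l&e\\e&c_l\end{bmatrix},\qquad\text{where } c_l\ge c_{l+1}+g_{l+1}+4e,$$

*and let $s=\mathrm{spr}(E)=2e$. There are two convex permutation-invariant functions with the same proximal point at $\hat y$ such that every $X\in\mathbf S^{2r}$ satisfies, for at least one of them,*

$$\|X-X^*\|_F\ge\tfrac14s\,\nu(s),\qquad \Delta(X)\ge\tfrac1{32}s^2\nu(s)^2.$$

*If all $g_l=0$, the distance is at least $\epsilon/2$.*

*Proof.* We have $\lambda-\hat y=(\eta_1,-\eta_1,\dots,\eta_r,-\eta_r)$, where $\eta_l(g_l+\eta_l)=e^2$ and $0<\eta_l\le e$. The spacing of the $c_l$ makes $\lambda-\hat y/2$ nonincreasing.

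Take $f=f_{\hat y/2}$ and its conjugate. By (8), both proximal operators map $\hat y$ to $\hat y/2$. They map $\lambda$ to $\hat y/2$ and to $\lambda-\hat y/2$, respectively. The two exact proximal points of $Y$ are therefore $\|\lambda-\hat y\|$ apart, and $X$ is at least half that far from one of them.

Since $\eta_l\ge e^2/(g_l+2e)$, we have $\|\lambda-\hat y\|\ge e\,\nu(s)$. This gives the distance bound, and (1) gives the objective bound. If all $g_l=0$, then $\|\lambda-\hat y\|=\epsilon$. $\square$

The term $\epsilon^2/2$ in Corollary 1 is also unavoidable for such methods. At $\hat y=0$, they cannot distinguish $f=0$ from the indicator of $\{0\}$. The indicator forces the output $X=0$, whose objective error for $f=0$ is $\epsilon^2/2$.

## References

[BC17] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd ed., Springer, 2017.

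[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[BS22] R. Bhatia and R. Sharma. Extensions of the Schur majorisation inequalities. arXiv:2204.11299, 2022.

[EB92] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* 55, 1992.

[FG21] H. Fawzi and H. Goulbourne. Faster proximal algorithms for matrix optimization using Jacobi-based eigenvalue methods. *NeurIPS*, 2021.

[GNR20] P. J. Goulart, Y. Nakatsukasa and N. Rontsis. Accuracy of approximate projection to the semidefinite cone. *Linear Algebra Appl.* 594, 2020.

[HN26] F. Hrobat and Y. Nakatsukasa. Matrix perturbation theory in the tangent space of isospectral matrices. arXiv:2602.22084, 2026.

[KJY26] S. Kang, X. Jiang and H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. *Math. Program.*, 2026. arXiv:2503.20142.

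[LL05] C.-K. Li and R.-C. Li. A note on eigenvalues of perturbed Hermitian matrices. *Linear Algebra Appl.* 395, 2005.

[LS01] A. S. Lewis and H. S. Sendov. Twice differentiable spectral functions. *SIAM J. Matrix Anal. Appl.* 23, 2001.

[MO79] A. W. Marshall and I. Olkin. *Inequalities: Theory of Majorization and Its Applications*. Academic Press, 1979.

[OA18] T. Ogita and K. Aishima. Iterative refinement for symmetric eigenvalue decomposition. *Japan J. Indust. Appl. Math.* 35, 2018.

[PB14] N. Parikh and S. Boyd. Proximal algorithms. *Found. Trends Optim.* 1, 2014.

[RGN19] N. Rontsis, P. J. Goulart and Y. Nakatsukasa. Efficient semidefinite programming with approximate ADMM. arXiv:1912.02767, 2019.

[SRB11] M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

[SS02] D. Sun and J. Sun. Semismooth matrix-valued functions. *Math. Oper. Res.* 27, 2002.

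[Wil68] J. H. Wilkinson. Almost diagonal matrices with multiple or close eigenvalues. *Linear Algebra Appl.* 1, 1968.

[ZL26] L.-H. Zhang and R.-C. Li. A sharp unitarily invariant norm bound for the off-diagonal block perturbation of a Hermitian matrix. arXiv:2608.29009, 2026.

---

# Supplementary material

Section A proves three matrix inequalities. Section B deduces the results of Section 4 from them.

## A Proof of the matrix inequalities

### A.1 A weighted Schur inequality

**Lemma 1.** *Let $Y=D+E\in\mathbf S^n$, where $D=\mathrm{diag}(d)$ with $d_1\ge\dots\ge d_n$, and $E\ne0$ has zero diagonal. If $s\ge\mathrm{spr}(E)$, then for $1\le k<n$,*

$$\sum_{i\le k}(\lambda_i(Y)-d_i)\ \ge\ \sum_{i\le k<j}\frac{E_{ij}^2}{d_i-d_j+s}. \tag{9}$$

*Proof.* The idea is to find mutually orthogonal planes in which the problem becomes two-dimensional.

Write $D=D_1\oplus D_2$ with $D_1$ of size $k$. Let $B$ be the upper right $k\times(n-k)$ block of $E$, and put $T_{ij}=E_{ij}/(d_i-d_j+s)$ for $i\le k<j$. The right side of (9) is $\langle T,B\rangle$, and

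$$B=D_1T-TD_2+sT.$$

Take a singular value decomposition $T=\sum_l\tau_lu_lv_l^T$. Then

$$\beta_l:=u_l^TBv_l=\tau_l(h_l+s),\qquad\text{where } h_l=u_l^TD_1u_l-v_l^TD_2v_l\ge0.$$

The planes $\mathcal P_l=\mathrm{span}\{(u_l,0),(0,v_l)\}$ are mutually orthogonal. In this basis, write the compression of $Y$ to $\mathcal P_l$ as

$$\begin{bmatrix}p_l&\beta_l\\\beta_l&q_l\end{bmatrix},$$

and let $\mu_l^+\ge\mu_l^-$ be its eigenvalues. The compression of $D$ has spread $h_l$, and that of $E$ has spread at most $s$. So $\mu_l^+-\mu_l^-\le h_l+s$.

Evaluating the characteristic polynomial at $p_l$ gives $(\mu_l^+-p_l)(p_l-\mu_l^-)=\beta_l^2$. As $\mu_l^-\le p_l\le\mu_l^+$, it follows that

$$\mu_l^+-p_l\ge\frac{\beta_l^2}{h_l+s}=\tau_l\beta_l.$$

Complete the vectors $(u_l,0)$ to an orthonormal basis of $\mathbb R^k\times\{0\}$. The Rayleigh quotients of $Y$ at this basis sum to $\sum_{i\le k}d_i$. Now replace each $(u_l,0)$ by a unit vector of $\mathcal P_l$ with Rayleigh quotient $\mu_l^+$. The family stays orthonormal, and the sum increases by at least $\sum_l\tau_l\beta_l=\langle T,B\rangle$. By Ky Fan's maximum principle, the new sum is at most $\sum_{i\le k}\lambda_i(Y)$. $\square$

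### A.2 Two commutator estimates

The next lemma is what allows the spread of $E$ to appear in Theorem 2(i) with no dimensional factor.

**Lemma 2.** *Let $D=\mathrm{diag}(d)$ and $R=\mathrm{diag}(\rho)$ be real, with $|\rho_i-\rho_j|\le|d_i-d_j|$ for all $i,j$. For every real skew-symmetric $K$,*

$$\|K[K,R]\|_F\le2\,\|K[K,D]\|_F.$$

*Proof.* Let $\phi(u)=u|u|$. For real $u,v$ we have

$$\tfrac12(u^2+v^2)(u-v)^2\le(\phi(u)-\phi(v))^2\le2(u^2+v^2)(u-v)^2. \tag{10}$$

Indeed, if $uv\ge0$, the middle term is $(|u|+|v|)^2(u-v)^2$. If $uv<0$, it is $(u^2+v^2)^2$, and $(u-v)^2=(|u|+|v|)^2$. In both cases (10) follows from $u^2+v^2\le(|u|+|v|)^2\le2(u^2+v^2)$.

The matrix $\mathrm iK$ is Hermitian. Let $\kappa_p$ be its eigenvalues and put $H=\phi(\mathrm iK)$. For $B\in\mathbf S^n$, let $b_{pq}$ be the entries of $B$ in an orthonormal eigenbasis of $\mathrm iK$. Since $|b_{pq}|=|b_{qp}|$,

$$\|K[K,B]\|_F^2=\sum_{p,q}\tfrac12(\kappa_p^2+\kappa_q^2)(\kappa_p-\kappa_q)^2|b_{pq}|^2.$$

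In the same basis,

$$\|[H,B]\|_F^2=\sum_{p,q}(\phi(\kappa_p)-\phi(\kappa_q))^2|b_{pq}|^2.$$

Thus (10) gives

$$\|K[K,B]\|_F\le\|[H,B]\|_F\le2\|K[K,B]\|_F.$$

In the standard basis, $[H,R]_{ij}=H_{ij}(\rho_j-\rho_i)$ and $[H,D]_{ij}=H_{ij}(d_j-d_i)$. Therefore

$$\|K[K,R]\|_F\le\|[H,R]\|_F\le\|[H,D]\|_F\le2\|K[K,D]\|_F.\qquad\square$$

**Lemma 3.** *Let $K$ be real skew-symmetric, $W=\mathrm{cay}(K)$ and $B\in\mathbf S^n$. Then*

$$\|WBW^T-B-[K,B]\|_F\le\|K[K,B]\|_F.$$

*Proof.* Put $L=I-K/2$ and $C=[K,B]$. Then $W=L^{-1}L^T$, and $\|L^{-1}\|_2\le1$ because $L^TL=I+K^TK/4$. Expanding shows that $L^TBL-LBL^T=C$. Hence

$$WBW^T-B=L^{-1}CL^{-T}=C+\tfrac12L^{-1}KCL^{-T}-\tfrac12CKL^{-T}.$$

The last step uses $L^{-1}=I+\frac12L^{-1}K$ and its transpose. Since $C$ is symmetric, $\|CK\|_F=\|KC\|_F$, and the claim follows. $\square$

## B Proof of Theorems 2 and 3

### B.1 Proof of Theorem 2

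After an orthogonal change of basis, we may assume that $\hat U=I$ and that $\hat y$ is nonincreasing. Write

$$D=\mathrm{diag}(\hat y),\qquad \hat z=\hat y-\hat x,\qquad \rho=2\hat x-\hat y,\qquad R=\mathrm{diag}(\rho).$$

The map $2\,\mathrm{prox}_f-\mathrm{id}$ is nonexpansive and commutes with permutations. Apply it to $\hat y$ and to $\hat y$ with entries $i,j$ exchanged. This gives $|\rho_i-\rho_j|\le g_{ij}$.

It follows that $\hat x=(\hat y+\rho)/2$ and $\hat z=(\hat y-\rho)/2$ are nonincreasing. Thus, for $i<j$,

$$\hat x_i-\hat x_j=a_{ij},\qquad \hat z_i-\hat z_j=g_{ij}-a_{ij}\ge0. \tag{11}$$

**Part (ii).** Put $w=\lambda-\hat y$. The function $\theta_f$ is convex, its gradient is 1-Lipschitz, and $\nabla\theta_f(\hat y)=\hat z$. So

$$\langle\hat z,w\rangle\le\theta_f(\lambda)-\theta_f(\hat y)\le\langle\hat z,w\rangle+\tfrac12\|w\|^2.$$

Also $\epsilon^2/2=\frac12(\|\lambda\|^2-\|\hat y\|^2)=\langle\hat y,w\rangle+\frac12\|w\|^2$. Substituting in (3) yields

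$$\langle\hat x,w\rangle\le\Delta(\hat X)\le\epsilon^2/2-\langle\hat z,w\rangle. \tag{12}$$

The entries of $w$ sum to zero. For any nonincreasing vector $u$, summation by parts and Lemma 1 therefore give

$$\langle u,w\rangle=\sum_{k<n}(u_k-u_{k+1})\sum_{i\le k}w_i\ \ge\ \sum_{i<j}\frac{u_i-u_j}{g_{ij}+s}E_{ij}^2.$$

With $u=\hat x$, this and (12) prove the lower bound. With $u=\hat z$, they give

$$\Delta(\hat X)\le\sum_{i<j}\Big(1-\frac{g_{ij}-a_{ij}}{g_{ij}+s}\Big)E_{ij}^2,$$

which is the upper bound.

**Part (iii).** Let $K$ and $W$ be as in (6), and put $N=E-[K,D]$. Then

$$N_{ij}=\Omega_{ij}E_{ij},\qquad \Omega_{ij}=\frac{t}{g_{ij}+t}=\int_0^\infty te^{-tu}\,e^{-u|\hat y_i-\hat y_j|}\,du.$$

In particular $\|N\|_F=t\,\nu(t)$. Also $\|K\|_F\le\nu(t)$.

The kernel $e^{-u|x-y|}$ is positive semidefinite, so $\Omega$ is positive semidefinite with unit diagonal. Apply the Schur product theorem to $\Omega$ with $E-\lambda_{\min}(E)I$, and with $\lambda_{\max}(E)I-E$. This gives

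$$\lambda_{\min}(E)I\preceq N\preceq\lambda_{\max}(E)I.$$

Hence $\|[K,D]\|_2=\|E-N\|_2\le s$, and

$$\|K[K,D]\|_F\le s\,\nu(t). \tag{13}$$

Let $Y'=WDW^T$. Since $Y=D+[K,D]+N$, Lemma 3 and (13) show that

$$\|Y-Y'\|_F\le(t+s)\,\nu(t). \tag{14}$$

Now $\check X_t=\mathrm{prox}_F(Y')$. So $Y'-\check X_t\in\partial F(\check X_t)$, which means that $Y'-Y\in\partial\Phi(\check X_t)$. By strong convexity,

$$\Delta(\check X_t)\le\langle Y-Y',X^*-\check X_t\rangle-\tfrac12\|X^*-\check X_t\|_F^2\le\tfrac12\|Y-Y'\|_F^2.$$

Together with (14), this proves (iii).

**Part (i).** By (11), $[K,\hat X]_{ij}=a_{ij}E_{ij}/(g_{ij}+t)$. Hence $\tilde X_t=\hat X+[K,\hat X]+N/2$, and so

$$2\tilde X_t-Y=R+[K,R].$$

Let $\mathcal R=2\,\mathrm{prox}_F-\mathrm{id}$. We have $\mathcal R(Y)=2X^*-Y$ and $\mathcal R(Y')=WRW^T$. Therefore

$$2(X^*-\tilde X_t)=\big(\mathcal R(Y)-\mathcal R(Y')\big)+\big(WRW^T-R-[K,R]\big).$$

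The first term has norm at most $(t+s)\nu(t)$, by nonexpansiveness and (14). By Lemmas 3 and 2 and by (13), the second has norm at most

$$\|K[K,R]\|_F\le2\|K[K,D]\|_F\le2s\,\nu(t).$$

Adding these bounds proves (i). $\square$

### B.2 Proof of Corollary 1

Keep the normalization above and let $q=s/\gamma$. If $q\ge1$, then $\nu(s)\le\epsilon/s\le\epsilon/\gamma$. So assume $q<1$.

Weyl's inequalities place each $\lambda_i-\hat y_i$ in $[\lambda_{\min}(E),\lambda_{\max}(E)]$. Consequently

$$\|Y-\mathrm{diag}(\lambda)\|_2\le s,\qquad g_{ij}+s\ge\gamma\ \text{ whenever }\lambda_i\ne\lambda_j. \tag{15}$$

For pairs with $\lambda_i=\lambda_j$ we use the Schur complement argument of [Wil68]. Fix an eigenvalue $\mu$, let $\mathcal A=\{i:\lambda_i=\mu\}$, and let $\mathcal B$ be the complement of $\mathcal A$. By (15), the singular values of $Y_{\mathcal{BB}}-\mu I$ are at least $\gamma-s>0$. Since $Y-\mu I$ has rank $|\mathcal B|$, the Schur complement vanishes:

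$$Y_{\mathcal{AA}}-\mu I=E_{\mathcal{AB}}(Y_{\mathcal{BB}}-\mu I)^{-1}E_{\mathcal{BA}}.$$

The off-diagonal part of the left side is $E_{\mathcal{AA}}$. The matrix $E_{\mathcal{AB}}$ is a block of $E-cI$ for every real $c$, so $\|E_{\mathcal{AB}}\|_2\le s/2$. Thus

$$\|E_{\mathcal{AA}}\|_F\le\frac{q}{2(1-q)}\|E_{\mathcal{AB}}\|_F.$$

Put $\epsilon_0^2=\sum_{\lambda_i=\lambda_j}E_{ij}^2$. Squaring and summing over the distinct eigenvalues gives

$$4(1-q)^2\epsilon_0^2\le q^2(\epsilon^2-\epsilon_0^2).$$

As $q^2+4(1-q)^2\ge4/5$, we obtain $\epsilon_0^2\le\frac54q^2\epsilon^2$. By (15),

$$\nu(s)^2\le\frac{\epsilon_0^2}{s^2}+\frac{\epsilon^2}{\gamma^2}\le\frac94\,\frac{\epsilon^2}{\gamma^2}.$$

The two error bounds now follow from Theorem 2 with $t=s$ and $t\to\infty$. Finally, by the Cauchy–Schwarz inequality, the two sides of Theorem 2(ii) differ by

$$\frac s2\sum_{i,j}\frac{E_{ij}^2}{g_{ij}+s}\le\frac{s\,\epsilon\,\nu(s)}2\le\frac{3s\epsilon^2}{4\gamma}.\qquad\square$$

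### B.3 Proof of Theorem 3

We reduce to the symmetric case by dilation. Assume $\hat U=I$ and $\hat V=I$. For $X\in\mathbb R^{m\times n}$ and $Z\in\mathbf S^{m+n}$, define

$$\mathcal J(X)=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad \bar F(Z)=2\sup_{O\text{ orthogonal}}F\big((O^TZO)_{12}\big),$$

where the subscript $12$ denotes the upper right $m\times n$ block. The function $\bar F$ is closed, convex, even and invariant under orthogonal conjugation. It is finite at $0$, so it is a convex spectral function.

We claim that $\bar F(\mathcal J(X))=2F(X)$. The choice $O=I$ gives one inequality. For the other, put $\Sigma=I_m\oplus(-I_n)$, $Z=O^T\mathcal J(X)O$ and $B=Z_{12}$. Then

$$\mathcal J(B)=\tfrac12(Z-\Sigma Z\Sigma).$$

Both $Z$ and $-\Sigma Z\Sigma$ have the spectrum of $\mathcal J(X)$. The sum of the $k$ largest eigenvalues is a convex function, so $\sum_{i\le k}\sigma_i(B)\le\sum_{i\le k}\sigma_i(X)$ for $k\le m$. By (4), $F(B)\le F(X)$, which proves the claim.

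The isometry $Z\mapsto-\Sigma Z\Sigma$ preserves $\bar F$, and its fixed points are exactly the matrices $\mathcal J(X)$. By uniqueness of proximal points, $\mathrm{prox}_{\bar F}$ maps this subspace to itself. On this subspace, the proximal objective of $\bar F$ is twice that of $F$. Hence

$$\mathrm{prox}_{\bar F}\circ\mathcal J=\mathcal J\circ\mathrm{prox}_F.$$

Now use the orthonormal basis formed by the vectors $(e_i,e_i)/\sqrt2$ and $(e_i,-e_i)/\sqrt2$ for $i\le m$, and $(0,e_j)$ for $j>m$. In it, $\mathcal J(\mathrm{diag}(\hat y))$ and its proximal point are diagonal, with diagonals $(\hat y,-\hat y,0)$ and $(\hat x,-\hat x,0)$.

Write $E^+=[S\ \ T]$ and $E^-=[A\ \ 0]$, with $S$ and $A$ square. In the new basis, $\mathcal J(E)$ and the matrix $K$ of (6) are, respectively,

$$\begin{bmatrix}S&-A&T/\sqrt2\\A&-S&T/\sqrt2\\T^T/\sqrt2&T^T/\sqrt2&0\end{bmatrix},\qquad \begin{bmatrix}P_1&Q&P_2/\sqrt2\\Q&P_1&-P_2/\sqrt2\\-P_2^T/\sqrt2&P_2^T/\sqrt2&0\end{bmatrix}.$$

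The first has zero diagonal and spread $2\|E\|_2\le s$. So Theorem 2 and Corollary 1 apply to $\bar F$ and $\mathcal J(Y)$.

Each weighted sum of squared entries of the first matrix is twice the corresponding sum over the two families. Back in the original basis, the correction in (5) is $\mathcal J(C_t)$, and $K=K_L\oplus K_R$. The three symmetric approximations are therefore $\mathcal J(\hat X)$, $\mathcal J(\tilde X_t)$ and $\mathcal J(\check X_t)$.

Dilation also doubles squared distances and objective errors, so the factors of two cancel in every inequality. Finally, the eigenvalues of $\mathcal J(Y)$ are the numbers $\pm\sigma_i(Y)$ together with $n-m$ zeros. This gives the stated value of $\gamma$. $\square$
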